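# Q-learning by policy search: exact convergence, root-$n$ limits and minimum-variance tie-breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhatnagar and Babu (2008) replaced the minimization in Q-learning by a fast SPSA search over randomized policies, and asserted almost sure convergence in the limit of a vanishing perturbation size. We show that their scheme can retain, with positive probability, an error that does not vanish with this size. After two changes in the sampling of actions, we prove exact almost sure convergence for a fixed perturbation size on every finite discounted problem. With suitable polynomial step-sizes, the policy converges to a single optimal policy and the averaged Q-values satisfy a centered, possibly mixed normal, root-$n$ limit theorem, even when optimal actions are tied. These results extend to a single on-policy trajectory when the problem is communicating. For synchronous sampling, a model-free tie-breaking rule gives any prescribed weighted average of the Q-values the smallest asymptotic variance among all optimal policies. We prove a matching lower bound for locally half-median unbiased estimators.

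*Keywords:* Q-learning; Markov decision processes; Two-timescale stochastic approximation; SPSA; Iterate averaging; Non-unique optimal policies

## 1. Introduction

The optimal Q-values $Q^*$ of a Markov decision process (MDP) can be learned from simulated transitions by Q-learning (Watkins & Dayan, 1992; Tsitsiklis, 1994). Each update takes a minimum of noisy estimates. Bhatnagar and Babu (2008) proposed to find this minimum by a gradient search over randomized policies on a faster timescale. They used one-simulation simultaneous perturbation stochastic approximation (SPSA) with the Hadamard perturbations of Bhatnagar, Fu, Marcus, and Wang (2003). Their Theorem 1 asserts almost sure convergence to $Q^*$ in the limit as the perturbation size $\delta$ tends to zero, and gives no rate.

Bhatnagar and Lakshmanan (2016) extended the approach to linear approximation, with convergence to an invariant set of a differential inclusion. Bhatnagar, Borkar, and Guin (2022) obtained near-optimality for a related critic-actor scheme. Finite-time guarantees for actor-critic methods are given by Hamza and Chen (2026) and Singh, Borkar, and Moulines (2026). For policy mirror descent with noiseless temporal difference evaluation, Liu, Li, and Wei (2025) proved convergence of the policy.

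A separate line of work concerns the limit law of the error. Central limit theorems for averaged Q-learning assume a unique optimal policy or a smoothness condition that plays the same role (Li, Yang, Liang, Zhang, & Jordan, 2023; Liu, 2025; Rubtsov, Samsonov, Ulyanov, & Naumov, 2026). Ties are a real obstacle. They can give Q-learning a bias of the order of the square root of its step-size (Zhang, Huo, Chen, & Xie, 2024), and they can make the plug-in estimator non-Gaussian (Zhu, Dong, & Lam, 2019). For an optimal value estimated from stored data, normality can be restored by sequential refitting (Luedtke & van der Laan, 2016; Shi, Zhang, Lu, & Song, 2020; Wei, 2025) or by softmax smoothing (Whitehouse, Chen, Austern, & Syrgkanis, 2025; Lu, Lee, Ao, Simchi-Levi, & Lu, 2026). The limiting variance in Lu et al. is that of the policy which is uniform on the tied actions.

This paper corrects and strengthens the theorem of Bhatnagar and Babu. A correction is needed because projecting the perturbed policy can make a suboptimal action attracting (Proposition 1). We shrink the policy before perturbing it, and we use the unperturbed policy in the Q-value target. For the resulting tabular algorithms we prove the following.

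1. Under the original step-size conditions, $Q_n\to Q^*$ almost surely for a fixed $\delta$ (Theorem 1).
2. For polynomial step-sizes with exponents in $(1/2,1)$, the policy converges. The averaged table obeys a centered mixed normal limit theorem and a law of the iterated logarithm, with no uniqueness assumption. A small extra drift selects the uniform policy on the optimal actions, the limit that Bhatnagar and Babu expected, and makes the limit law Gaussian (Theorem 2).
3. With these step-sizes and synchronous sampling, another drift minimizes the asymptotic variance of a prescribed weighted average of the Q-values. No locally half-median unbiased estimator has a smaller asymptotic upper tail, even if it stores all the data (Theorem 3).

The first two results also hold along a single on-policy trajectory of a communicating MDP. The gain in the third over uniform tie-breaking can be an arbitrarily large factor. To our knowledge, no earlier recursive model-free algorithm is known to attain this bound in the presence of ties. All limits are taken for a fixed MDP or its local perturbations; we do not claim uniformity over MDPs.

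Section 2 describes the algorithms and Section 3 analyzes them. Section 4 contains two examples, and Section 5 concludes.

## 2. Framework and algorithms

Let $S$ be a finite state set, with actions $u^0,\dots,u^N$ in each state, $N\ge1$. For a pair $z=(i,u)$, let $p(z,j)$ and $g(z,j)$ be the probability and the cost of a transition to $j$. The discount factor is $\alpha\in(0,1)$. The optimal values solve

$$Q^*(z)=\sum_j p(z,j)\big(g(z,j)+\alpha J^*(j)\big),\qquad J^*(i)=\min_uQ^*(i,u).$$

Let $\sigma^2(z)$ be the variance of $g(z,j)+\alpha J^*(j)$ when $j\sim p(z,\cdot)$.

We write $Q(i)$ and $\pi(i)$ for the vectors of Q-values and action probabilities at $i$. The matrix $P$ has entries $p(z,j)$, and a policy $\pi$ defines a matrix $\Pi$ by $(\Pi Q)(i)=\langle\pi(i),Q(i)\rangle$. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

A policy is stored through the probabilities $y(i)$ of $u^1,\dots,u^N$. These lie in $PS=\{y\in\mathbb R^N:y\ge0,\ \sum_ly_l\le1\}$, and $\Gamma$ is the Euclidean projection onto $PS$. For $q\in\mathbb R^{N+1}$ put $Lq=(q^l-q^0)_{l=1}^N$, so that

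$$\langle y(i)-y'(i),Lq\rangle=\langle\pi(i)-\pi'(i),q\rangle .$$

Let $F(q)$ be the face of $PS$ formed by the distributions supported on the minimizers of $q$, and let $F_i=F(Q^*(i))$. A policy is optimal exactly when $y(i)\in F_i$ for all $i$.

### 2.1. Construction of the perturbed policies

Take a normalized Hadamard matrix of order $N'\ge N+1$ and keep $N$ columns other than the first. The resulting rows $\Delta(1),\dots,\Delta(N')\in\{\pm1\}^N$ satisfy

$$\sum_l\Delta(l)=0,\qquad \sum_l\big(\Delta(l)\Delta(l)^{\mathsf T}-I\big)=0. \tag{1}$$

The perturbation $\Delta_n(i)$ moves cyclically to the next row after each policy update at state $i$.

Fix $\delta\in(0,1/(2N)]$. Define the shrunk policy $\tilde\pi$ and the perturbed policy $\pi_n'$ by

$$\tilde y(i)=(1-2N\delta)y(i)+\delta\mathbf 1,\qquad y_n'(i)=\tilde y_n(i)-\delta\Delta_n(i).$$

Both vectors lie in $PS$ without any projection, and $\tilde\pi$ gives each action probability at least $\delta$. Shrinking before perturbing is a standard device in bandit optimization (Flaxman, Kalai, & McMahan, 2005).

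Let $\mathcal F_n$ be the history before the draws of step $n$. Given $\mathcal F_n$, the variables

$$\eta_n(z)\sim p(z,\cdot),\qquad \phi_n(i)\sim\pi_n(i),\qquad \psi_n(i)\sim\pi'_n(i),\qquad A_n(i)\sim\tilde\pi_n(i)$$

are independent. Only those that are used need to be generated.

### 2.2. Algorithm-1

Start from any deterministic $Q_0$ and $y_0$, and set

$$\theta_n(z)=g(z,\eta_n(z))+\alpha Q_n\big(\eta_n(z),\phi_n(\eta_n(z))\big)-Q_n(z),$$

$$Q_{n+1}(z)=Q_n(z)+b(n)\chi_n(z)\theta_n(z), \tag{2}$$

$$y_{n+1}(i)=\Gamma\Big(y_n(i)+\chi_n(i)\Big[a(n)\frac{Q_n(i,\psi_n(i))}{\delta}\Delta_n(i)-c(n)LW_n(i)\Big]\Big). \tag{3}$$

In Algorithm-1, all the update indicators $\chi_n$ equal one. The table $W_n$ breaks ties. It is $\mathcal F_n$-measurable and bounded by a deterministic constant. With $W_n=0$, (3) has the same form as the original policy recursion.

The step-sizes are deterministic, with $a(n)>0$, $0<b(n)\le1$, and

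$$\begin{gathered}\sum a(n)=\sum b(n)=\infty,\qquad \sum a(n)^2<\infty,\qquad b(n)=o(a(n)),\\ a(n+1)/a(n)\to1,\qquad b(n+1)/b(n)\to1,\qquad 0\le c(n)=o(a(n)).\end{gathered} \tag{4}$$

Apart from the normalization $b(n)\le1$, the conditions on $a$ and $b$ are those of Bhatnagar and Babu.

### 2.3. Algorithms 2 and 3

Algorithm-2 updates one action in every state:

$$\chi_n(i)=1,\qquad \chi_n(i,u)=1\{A_n(i)=u\}.$$

Algorithm-3 follows the single trajectory $X_{n+1}=\eta_n(X_n,A_n(X_n))$, with

$$\chi_n(i)=1\{X_n=i\},\qquad \chi_n(i,u)=\chi_n(i)1\{A_n(i)=u\}.$$

For Algorithm-3 only, we assume that the MDP is *communicating*, that is, irreducible under the uniform policy.

Define the update frequencies as follows. In Algorithm-1, $\mu_\pi(i)=\mu_\pi(z)=1$. In the other two, $\mu_\pi(i,u)=\mu_\pi(i)\tilde\pi(i,u)$, where $\mu_\pi(i)=1$ in Algorithm-2 and $\mu_\pi(i)$ is the stationary probability of $i$ under $\tilde\pi$ in Algorithm-3. These frequencies are smooth functions on the compact set of policies, and are bounded below by some $\mu_*>0$.

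### 2.4. Tie-breaking rules

The *plain rule* is $W_n=0$, and the *uniform rule* is $W_n=\pi_n$.

The *variance rule* is defined for Algorithm-1 and a given probability vector $v$ on pairs. Starting from $x_0=W_0=0$, it uses

$$x_{n+1}(j,u)=x_n(j,u)+b(n)\Big[v(j,u)+\alpha\pi_n(j,u)\sum_zx_n(z)1\{\eta_n(z)=j\}-x_n(j,u)\Big], \tag{5}$$

$$W_{n+1}(z)=W_n(z)+b(n)\Big[x_n(z)\theta_n(z)^2+\alpha W_n\big(\eta_n(z),\phi_n(\eta_n(z))\big)-W_n(z)\Big]. \tag{6}$$

This requires two more tables and no further simulation.

Since $b(n)\le1$ and $\alpha<1$, induction gives deterministic bounds on $\|Q_n\|$, then on $\sum_zx_n(z)$, and then on $\|W_n\|$.

## 3. Convergence analysis

Put $E_n=Q_n-Q^*$ and $\gamma_n=\Pi_nQ^*-J^*\ge0$. Let

$$D_\pi=\operatorname{diag}(\mu_\pi(z)),\qquad G_\pi=D_\pi(I-\alpha P\Pi),\qquad \rho=(1-\alpha)\mu_*.$$

A subscript $n$ on $\mu$, $D$ or $G$ stands for $\pi_n$. The matrix $I-b(n)G_\pi$ is nonnegative, with norm at most $1-\rho b(n)$. Also,

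$$R_n:=\mathbb E[\theta_n\mid\mathcal F_n]=\alpha P(\Pi_nQ_n-J^*)-E_n=\alpha P\gamma_n-(I-\alpha P\Pi_n)E_n. \tag{7}$$

The letter $C$ denotes constants that may change from line to line.

### 3.1. Exact convergence

Call $\{\xi_n\}$ a *noise sequence* if

$$\xi_n=M_{n+1}+\zeta_n-\zeta_{n+1}+O(a(n)),$$

where $M_{n+1}$ is a bounded martingale difference, $\zeta_n$ is bounded and adapted, and all bounds are deterministic. This is the decomposition familiar from the Poisson equation method (Benveniste, Métivier, & Priouret, 1990).

Noise sequences form a linear space. It is closed under multiplication by bounded adapted sequences $w_n$ with increments $O(a(n))$, because

$$w_n(\zeta_n-\zeta_{n+1})=w_n\zeta_n-w_{n+1}\zeta_{n+1}+(w_{n+1}-w_n)\zeta_{n+1}.$$

In particular, we may multiply by Lipschitz functions of $(Q_n,\pi_n)$.

For $\tau\in\{a,b\}$, put $e_n=\tau(n)\zeta_n+\sum_{k\ge n}\tau(k)M_{k+1}$. Martingale convergence and (4) give, almost surely,

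$$\tau(n)\xi_n=e_n-e_{n+1}+o(\tau(n)),\qquad e_n\to0. \tag{8}$$

**Lemma 1.** *The sequences $\chi_n(i)-\mu_n(i)$ and $\chi_n(z)-\mu_n(z)$ are noise sequences. There are noise sequences $\xi_n(i)$ and $\xi_n'$ such that*

$$y_{n+1}(i)=\Gamma\big(y_n(i)-a(n)H_n(i)\big),\qquad H_n(i)=\mu_n(i)LQ_n(i)+\xi_n(i)+\frac{c(n)}{a(n)}\chi_n(i)LW_n(i), \tag{9}$$

$$E_{n+1}=E_n+b(n)(D_nR_n+\xi_n'). \tag{10}$$

*The martingale part of $\xi'_n$ is $M'_{n+1}(z)=\chi_n(z)(\theta_n(z)-R_n(z))+O(\|R_n\|)$.*

**Proof.** The first claim is immediate for Algorithms 1 and 2. For Algorithm-3, let $\tilde P_\pi$ be the state transition matrix under $\tilde\pi$. Writing $\mu_\pi$ for its stationary law, set

$$f_\pi=(I-\tilde P_\pi+\mathbf 1\mu_\pi^{\mathsf T})^{-1}1_{\{i\}}.$$

This function is Lipschitz in $\pi$, and $f_\pi-\tilde P_\pi f_\pi=1_{\{i\}}-\mu_\pi(i)$. Hence

$$\chi_n(i)-\mu_n(i)=\big[f_{\pi_n}(X_{n+1})-\tilde P_{\pi_n}f_{\pi_n}(X_n)\big]+f_{\pi_n}(X_n)-f_{\pi_{n+1}}(X_{n+1})+O(a(n)).$$

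The claim for pairs follows because $\chi_n(i,u)-\chi_n(i)\tilde\pi_n(i,u)$ is a martingale difference.

Next, since the perturbed policy is not projected,

$$\mathbb E[Q_n(i,\psi_n(i))\mid\mathcal F_n]=\langle\tilde\pi_n(i),Q_n(i)\rangle-\delta\langle\Delta_n(i),LQ_n(i)\rangle .$$

By (1), the sequences $\chi_n(i)\Delta_n(i)$ and $\chi_n(i)(\Delta_n(i)\Delta_n(i)^{\mathsf T}-I)$ have bounded partial sums, so they are noise sequences. The closure property now gives (9).

Finally, take

$$\xi_n'(z)=\chi_n(z)(\theta_n(z)-R_n(z))+(\chi_n(z)-\mu_n(z))R_n(z).$$

The first term is a martingale difference by conditional independence. The second is a noise sequence whose martingale part is $O(\|R_n\|)$. □

We first show that the faster recursion becomes greedy. For a face $F$ with projection $\Gamma_F$, put $w_k=y_k(i)-\Gamma_F(y_k(i))$. Projections are nonexpansive, so

$$|w_{k+1}|\le|w_k-a(k)H_k(i)|. \tag{11}$$

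If $F=F(q)$, there is $c_q>0$ such that

$$\langle w_k,Lq\rangle=\langle\pi_k(i),q\rangle-\min q\ge c_q|w_k|. \tag{12}$$

Indeed, $|w_k|$ is at most $\sqrt2$ times the probability of the non-minimizing actions.

**Lemma 2.** *Almost surely, whenever $Q_n(i)\to q$ along a subsequence, $\operatorname{dist}(y_n(i),F(q))\to0$ along that subsequence.*

**Proof.** Square (11) and apply (8) to $-2\langle w_k,\xi_k(i)\rangle$. For each of the finitely many faces, this gives $e_k\to0$ such that $U_k=|w_k|^2+e_k$ satisfies

$$U_{k+1}\le U_k-2a(k)\mu_k(i)\langle w_k,LQ_k(i)\rangle+o(a(k)).$$

Fix a path on which these relations hold, and take $F=F(q)$. Given $\varepsilon>0$, let $T=3/(\mu_*c_q\varepsilon)$. For $n$ in the subsequence, let $m$ be the largest index with $\sum_{k=m}^{n-1}a(k)\ge T$. Then $m\to\infty$. Since $b=o(a)$, we have $Q_k(i)\to q$ uniformly for $m\le k\le n$. On this window, (12) gives

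$$U_{k+1}\le U_k-2\mu_*c_qa(k)|w_k|+o(a(k)).$$

For large $n$, $U_k$ therefore falls by at least $\mu_*c_q\varepsilon a(k)$ whenever $|w_k|>\varepsilon$. As $|w_k|^2\le2$, the choice of $T$ forces $|w_r|\le\varepsilon$ for some $r\in[m,n]$. For the last such $r$ we have $U_n\le U_r+o(1)$. Thus $|w_n|^2\le\varepsilon^2+o(1)$. □

Write $d_n=\max_i\operatorname{dist}(y_n(i),F_i)$.

**Theorem 1.** *Assume (4) and fix $\delta\in(0,1/(2N)]$. For Algorithms 1 and 2 on any finite MDP, and for Algorithm-3 on any communicating one, $Q_n\to Q^*$ and $d_n\to0$ almost surely.*

**Proof.** Lemma 2 and compactness give $(\Pi_nQ_n)(i)-\min_uQ_n(i,u)\to0$. Hence

$$\|\Pi_nQ_n-J^*\|\le\|E_n\|+o(1).$$

Apply (8) to $b(n)\xi_n'$ and put $\hat E_n=E_n+e_n$. By (7) and (10),

$$|\hat E_{n+1}(z)|\le(1-b(n)\mu_n(z))|\hat E_n(z)|+b(n)\mu_n(z)\big(\alpha\|\hat E_n\|+o(1)\big).$$

For each $\varepsilon>0$ and all large $n$, it follows that

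$$(\|\hat E_{n+1}\|-\varepsilon)^+\le(1-\rho b(n))(\|\hat E_n\|-\varepsilon)^+ .$$

Thus $E_n\to0$. Lemma 2 then gives $d_n\to0$. □

### 3.2. Convergence of the policy and the limit law

For the rest of Section 3, assume

$$a(n)=\frac{a_0}{(n+1)^{\kappa}},\qquad b(n)=\frac{b_0}{(n+1)^{\beta}},\qquad c(n)=\frac1{n+1},\qquad \frac12<\kappa<\beta<1, \tag{13}$$

with $a_0>0$ and $0<b_0\le1$. Write $Y_n\prec t_n$ if, almost surely, $Y_n=O(n^\varepsilon t_n)$ for every $\varepsilon>0$. We use three elementary facts.

- **(F1)** Consider polynomially many martingale sums for each $n$, with deterministic bounds on their increments. Almost surely, for large $n$, each is at most $\log n$ times the square root of the sum of its squared bounds. This follows from the Azuma–Hoeffding inequality and the Borel–Cantelli lemma.
- **(F2)** If $0\le Y_{n+1}\le(1-\rho b(n))Y_n+b(n)O(n^{-t})$, then $Y_n=O(n^{-t})$. This follows by induction, since $1/n=o(b(n))$.
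- **(F3)** For a noise sequence, $\sum a(n)\xi_n$ and $\sum c(n)\xi_n$ converge, and $n^{-1}\sum_{k<n}\xi_k\to0$, almost surely. This follows from martingale convergence, summation by parts and Kronecker's lemma.

The Q-values remember about $1/b(n)$ steps. The key point is that the policy, although on the faster timescale, hardly moves during that time, even along a face of tied actions. Set

$$\ell_n=\lceil n^\beta\log^2n\rceil,\qquad m(n)=n-\ell_n,\qquad \lambda_n=n^{\beta/2-\kappa}+n^{\beta-1}.$$

Choose $n_0$ so that $m(n)\ge n/2$ for $n\ge n_0$.

**Lemma 3.** *We have $d_n\prec a(n)$, $\|E_n\|\prec\sqrt{b(n)}$, and*

$$\max_{m(n)\le k\le n}|\pi_k-\pi_{m(n)}|\prec\lambda_n .$$

**Proof.** *Distance to the optimal face.* Fix $i$ and $\varepsilon>0$. Take $F=F_i$ in (11), and put $t=n^\varepsilon a(n)$ and $\hat w_k=w_k/|w_k|$, with $0/0=0$. If $n/2\le k<n$ and $|w_k|>t$, then

$$|w_{k+1}|\le|w_k|-a(k)\langle\hat w_k,H_k(i)\rangle+O(a(n)n^{-\varepsilon}),\qquad |\hat w_{k+1}-\hat w_k|=O(n^{-\varepsilon}).$$

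By (12) and Theorem 1, for large $n$ these $k$ also satisfy $\mu_k(i)\langle\hat w_k,LQ_k(i)\rangle\ge2c_0$, with a constant $c_0>0$.

Suppose $|w_k|>t$ for $m\le k<n$, where $m\ge n/2$, and sum over these $k$. By (F1), the martingale part of $\xi_k(i)$ contributes $O(a(n)\sqrt{n-m}\log n)$. After summation by parts, its telescoping part contributes $O(a(n))+o(a(n))(n-m)$. The other errors are $o(a(n))(n-m)$. Hence

$$|w_n|\le|w_m|+a(n)\big[C\sqrt{n-m}\,\log n-c_0(n-m)\big].$$

For $m=\lceil n/2\rceil$, the right side is eventually negative. So there is a last $r\in[n/2,n)$ with $|w_r|\le t$. Taking $m=r+1$ gives $|w_n|\le t+O(a(n)\log^2n)$.

*Error in the Q-values.* Let $\zeta'_n$ be the telescoping variable of $\xi'_n$, and put $\tilde E_n=E_n+b(n)\zeta_n'$. Since $\|\gamma_n\|=O(d_n)$, equations (7) and (10) give

$$\tilde E_{n+1}=(I-b(n)G_n)\tilde E_n+b(n)(M'_{n+1}+r_n),\qquad r_n\prec a(n). \tag{14}$$

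As in Tsitsiklis (1994), introduce $Y_{n+1}=(1-b(n))Y_n+b(n)M'_{n+1}$, with $Y_0=0$. The squared coefficients of the martingale differences in $Y_n$ sum to $O(b(n))$ by (F2). Thus $Y_n\prec\sqrt{b(n)}$ by (F1). Moreover,

$$\tilde E_{n+1}-Y_{n+1}=(I-b(n)G_n)(\tilde E_n-Y_n)+b(n)\big[(I-G_n)Y_n+r_n\big].$$

Since $a(n)=O(\sqrt{b(n)})$, (F2) proves the second claim.

*Movement of the policy.* Put $m=m(n)$, $w'_k=y_k(i)-\Gamma_{F_i}(y_m(i))$ and $t=n^\varepsilon\lambda_n$. We have $\langle w'_j,LQ^*(i)\rangle\ge0$ and

$$|w'_{j+1}|^2\le|w'_j|^2-2a(j)\langle w'_j,H_j(i)\rangle+Ca(j)^2.$$

Suppose $|w'_j|\le t$ for $m\le j<k$, where $k\le n$, and sum this inequality. Apply (F1) to the martingale part with coefficients $a(j)w'_j1\{|w'_j|\le t\}$, and sum the telescoping part by parts. This gives

$$|w'_k|^2\le d_m^2+Ct\Big[\ell_na(n)\Big(\max_{m\le j\le n}\|E_j\|+a(n)\Big)+\frac{\ell_n}{n}+a(n)\sqrt{\ell_n}\log n\Big]+C\ell_na(n)^2.$$

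The bracket is $\prec\lambda_n$, and the two outer terms are $\prec\lambda_n^2$. The right side is therefore $o(t^2)$, uniformly in $k$. For large $n$, induction on $k$ gives $|w_k'|\le t$ throughout the window. □

We can now freeze the policy over each window. Let $\omega=\min(\kappa,1-\beta/2)$, which exceeds $1/2$.

**Lemma 4.** *(a) For every Lipschitz matrix-valued function $f$, the series $\sum_na(n)f(\pi_n)E_n$ converges almost surely.*

*(b) There are uniformly bounded $\mathcal F_k$-measurable matrices $K_k$ such that $K_k-G_k^{-1}\to0$ almost surely and*

$$\sum_{j=1}^nE_j-\sum_{k<n}K_kM'_{k+1}\prec n^{1-\omega}. \tag{15}$$

**Proof.** For $j\ge n_0$, define

$$\Psi_{j,k}(\pi)=\prod_{l=k}^{j-1}(I-b(l)G_\pi),\qquad Z_j=\sum_{k=m(j)}^{j-1}b(k)\Psi_{j,k+1}(\pi_{m(j)})M'_{k+1}.$$

Iterate (14) from $m(j)$ to $j$, with $G_k$ replaced by $G_{m(j)}$. By Lemma 3, the extra forcing term satisfies

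$$(G_{m(j)}-G_k)\tilde E_k\prec\lambda_j\sqrt{b(j)}=O(j^{-\omega})$$

uniformly on the window. The initial value is damped by a factor at most $\exp(-\rho b_0\log^2j)$. Therefore $E_j-Z_j\prec j^{-\omega}$. Another use of Lemma 3 gives

$$f(\pi_j)E_j-f(\pi_{m(j)})Z_j\prec j^{-\omega}. \tag{16}$$

Let $\tau=a$ or $\tau\equiv1$. Put $I_k=\{j\ge n_0:m(j)\le k<j\}$, which is contained in $(k,2k]$, and define

$$K_k=\sum_{j\in I_k}\tau(j)f(\pi_{m(j)})\,b(k)\Psi_{j,k+1}(\pi_{m(j)}).$$

Let $K_{k,n}$ be the part of this sum with $j>n$. Both matrices are $\mathcal F_k$-measurable, because $m(j)\le k$. Both are $O(\tau(k))$, because for $j\in I_k$,

$$\|\Psi_{j,k+1}(\pi)\|\le(1-\rho b(k)/2)^{j-k-1}. \tag{17}$$

Interchanging finite sums gives

$$\sum_{j=n_0}^n\tau(j)f(\pi_{m(j)})Z_j=\sum_{k<n}K_kM'_{k+1}-\sum_{k<n}K_{k,n}M'_{k+1}.$$

In the last sum, $K_{k,n}=0$ unless $n-k\le\ell_{2n}$. By (F1), that sum is $\prec\tau(n)n^{\beta/2}$.

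For $\tau=a$, this bound tends to zero, and the martingale converges because $\sum a(k)^2<\infty$. The errors (16), multiplied by $a(j)$, are summable because $\kappa+\omega>1$. This proves (a).

For $\tau\equiv1$ and $f=I$, we obtain (15), since $\beta/2\le1-\omega$. To identify $K_k$, note that telescoping gives

$$G_k^{-1}=\sum_{j>k}b(j)\Psi_{j,k+1}(\pi_k).$$

Fix $T>0$. In this series and in $K_k$, the terms with $j-k>T/b(k)$ contribute $O(e^{-\rho T/2})$, by telescoping and by (17) respectively. The remaining indices lie in $I_k$ for large $k$. Uniformly over them, $b(j)/b(k)\to1$ and, by Lemma 3,

$$\|\Psi_{j,k+1}(\pi_{m(j)})-\Psi_{j,k+1}(\pi_k)\|\le CT|\pi_{m(j)}-\pi_k|\to0.$$

Let $k\to\infty$ and then $T\to\infty$. □

Following Polyak and Juditsky (1992), we average the iterates. Put $\bar Q_n=n^{-1}\sum_{j=1}^nQ_j$ and

$$\Sigma(\pi)=(I-\alpha P\Pi)^{-1}\operatorname{diag}\Big(\frac{\sigma^2(z)}{\mu_\pi(z)}\Big)(I-\alpha P\Pi)^{-\mathsf T}.$$

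**Theorem 2.** *In the setting of Theorem 1, assume (13) and use the plain or the uniform rule.*

*(i) The policies $\pi_n$ converge almost surely to a possibly random optimal policy $\pi_\infty$. Under the uniform rule, $\pi_\infty$ is uniform on the optimal actions of each state.*

*(ii) With $\mathcal Z$ a standard normal vector independent of $\pi_\infty$,*

$$\sqrt n(\bar Q_n-Q^*)\Rightarrow\Sigma(\pi_\infty)^{1/2}\mathcal Z .$$

*(iii) For every vector $v$, almost surely,*

$$\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\;\langle v,\bar Q_n-Q^*\rangle=\sqrt{v^{\mathsf T}\Sigma(\pi_\infty)v}.$$

**Proof.** For $y\in F_i$, we have $\langle y_n(i)-y,LQ^*(i)\rangle\ge0$. Hence (9) gives

$$|y_{n+1}(i)-y|^2\le|y_n(i)-y|^2-2c(n)\chi_n(i)\langle y_n(i)-y,LW_n(i)\rangle+B_n(i,y), \tag{18}$$

where

$$B_n(i,y)=-2a(n)\langle y_n(i)-y,\ \mu_n(i)LE_n(i)+\xi_n(i)\rangle+Ca(n)^2 .$$

By Lemma 4(a) and (F3), $\sum_nB_n(i,y)$ converges almost surely at each vertex of $F_i$. Since $B_n$ is affine in $y$, it converges simultaneously for all $y\in F_i$.

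Under the plain rule, $|y_n(i)-y|^2+\sum_{k\ge n}B_k(i,y)$ is nonincreasing. So $|y_n(i)-y|$ converges for every $y\in F_i$. By Theorem 1, we may take $y$ to be a limit point of $y_n(i)$, and convergence follows. This last step is the argument of Opial (1967).

Under the uniform rule, use in (18) the policy $\pi^\circ$ that is uniform on the optimal actions. The affine function $\langle\pi(i)-\pi^\circ(i),\pi^\circ(i)\rangle$ vanishes on $F_i$, so

$$\langle\pi_n(i)-\pi^\circ(i),\pi_n(i)\rangle=|\pi_n(i)-\pi^\circ(i)|^2+O(d_n).$$

Since $\sum c(n)d_n<\infty$, (18) shows that $|y_n(i)-y^\circ(i)|$ converges and that

$$\sum_n c(n)\chi_n(i)|\pi_n(i)-\pi^\circ(i)|^2<\infty .$$

Lemma 1 and (F3) give $\sum c(n)\chi_n(i)=\infty$, so the limit is zero. This proves (i).

Now put $\epsilon_n(z)=g(z,\eta_n(z))+\alpha J^*(\eta_n(z))-Q^*(z)$. The conditional probability that $\phi_n(i)$ is suboptimal is $O(d_n)$. Together with Lemma 1 and (7), this gives, for any tie-breaking rule,

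$$\mathbb E\big[(\theta_n(z)-\epsilon_n(z))^2+(M'_{n+1}(z)-\chi_n(z)\epsilon_n(z))^2\mid\mathcal F_n\big]=O(\|E_n\|^2+d_n). \tag{19}$$

The conditional covariance of $M'_{n+1}$ is thus $\operatorname{diag}(\sigma^2(z)\mathbb E[\chi_n(z)\mid\mathcal F_n])+o(1)$. By Lemma 1, (F3) and (i), its Cesàro means converge to $D_{\pi_\infty}\operatorname{diag}(\sigma^2)$. Since $K_k\to G_{\pi_\infty}^{-1}$, the predictable covariance of the martingale in (15), divided by $n$, converges almost surely to $\Sigma(\pi_\infty)$.

We use two results for a scalar martingale $S_n$ with bounded increments and predictable variance $\langle S\rangle_n$.

- If $\langle S\rangle_n/n\to s^2$ almost surely, then $S_n/\sqrt n$ converges in law to $s$ times an independent standard normal variable (Hall & Heyde, 1980, Corollary 3.1).
- On $\{\langle S\rangle_\infty=\infty\}$, almost surely $\limsup S_n/\sqrt{2\langle S\rangle_n\log\log\langle S\rangle_n}=1$ (Freedman, 1975). On the complement, $S_n$ converges.

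The remainder in (15) is $o(\sqrt n)$ almost surely. These results and the Cramér–Wold device prove (ii) and (iii). □

For Algorithm-1 with a unique optimal policy, $\Sigma(\pi_\infty)$ is the efficient covariance of Li et al. (2023). With ties, it depends on the policy selected. We next optimize this selection.

### 3.3. Minimum variance and a matching lower bound

Consider Algorithm-1, a probability vector $v$ on pairs, and the target $J_v=\langle v,Q^*\rangle$. Define

$$x_\pi=(I-\alpha P\Pi)^{-\mathsf T}v,\qquad V(\pi)=v^{\mathsf T}\Sigma(\pi)v=|\sigma x_\pi|^2,\qquad V_*=\min_{\pi\text{ optimal}}V(\pi).$$

Products of tables are taken componentwise.

The set $\mathcal X=\{x_\pi:\pi\text{ optimal}\}$ consists of those $x$ for which $x-v$ is nonnegative, is supported on optimal pairs, and satisfies

$$\sum_u(x-v)(j,u)=\alpha\sum_zx(z)p(z,j)\quad\text{for all }j.$$

Indeed, a policy is recovered from such an $x$ by normalizing $(x-v)(j,\cdot)$, choosing any optimal action where this vector is zero. Thus $\mathcal X$ is convex and compact. If $x^*$ minimizes $|\sigma x|^2$ on $\mathcal X$, then $\sigma x^*$ is unique and

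$$\min_{x\in\mathcal X}\langle x,\sigma^2x^*\rangle=V_*. \tag{20}$$

**Lemma 5.** *Under (13) and the variance rule, $\sigma x_{\pi_n}\to\sigma x^*$ almost surely.*

**Proof.** Call a sequence *small* if it is almost surely $O(n^{-t})$ for some $t>0$. Consider a bounded recursion

$$Y_{k+1}=Y_k+b(k)\big[f(\pi_k)+A(\pi_k)Y_k-Y_k+M_{k+1}+r_k\big].$$

Suppose that $f$ and $A$ are Lipschitz, each $A(\pi)$ is an $\alpha$-contraction in one fixed norm, $M_{k+1}$ is a bounded martingale difference, and $r_k$ is small. Put $Y^\pi=(I-A(\pi))^{-1}f(\pi)$ and $\tilde Y_k=Y_k+\sum_{l\ge k}b(l)M_{l+1}$.

By (F1), $\tilde Y_k-Y_k\prec k^{1/2-\beta}$. In the contraction norm, Lemma 3 then gives, for some $t>0$ and all $m(n)\le k<n$,

$$\|\tilde Y_{k+1}-Y^{\pi_n}\|\le(1-(1-\alpha)b(k))\|\tilde Y_k-Y^{\pi_n}\|+b(k)O(n^{-t}).$$

Iterating over the window shows that $Y_n-Y^{\pi_n}$ is small.

Apply this to (5) in the $\ell_1$ norm: $x_n-x_{\pi_n}$ is small. By (19) and Lemma 3, so is $\mathbb E[\theta_n^2\mid\mathcal F_n]-\sigma^2$. Applying it next to (6) in the maximum norm shows that

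$$W_n-(I-\alpha P\Pi_n)^{-1}(\sigma^2x_{\pi_n})\quad\text{is small}. \tag{21}$$

For policies $\pi,\pi^\dagger$ and any table $q$, the resolvent identity gives

$$\langle x_\pi-x_{\pi^\dagger},q\rangle=\sum_i\nu^\dagger(i)\big\langle\pi(i)-\pi^\dagger(i),\ ((I-\alpha P\Pi)^{-1}q)(i)\big\rangle, \tag{22}$$

where $\nu^\dagger=\alpha P^{\mathsf T}x_{\pi^\dagger}\ge0$. This is the performance difference formula (Kakade & Langford, 2002). We combine it with convexity in the occupation measure, an idea used by Zhang, Koppel, Bedi, Szepesvári, and Wang (2020).

Let $\pi^\dagger$ be any optimal policy with $V(\pi^\dagger)=V_*$, and put

$$\mathcal L_n=\sum_i\nu^\dagger(i)|y_n(i)-y^\dagger(i)|^2.$$

Convexity gives $2\langle x_\pi-x_{\pi^\dagger},\sigma^2x_\pi\rangle\ge V(\pi)-V_*$, and Lipschitz continuity gives $V(\pi_n)\ge V_*-Cd_n$. From (18), (21) and (22), we obtain

$$\mathcal L_{n+1}\le\mathcal L_n-c(n)|V(\pi_n)-V_*|+B'_n .$$

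Here $\sum B_n'$ converges almost surely, simultaneously for all choices of $\pi^\dagger$. Hence $\mathcal L_n$ converges for every choice, and $\sum c(n)|V(\pi_n)-V_*|<\infty$.

Since $\sum c(n)=\infty$ and $d_n\to0$, some limit point of $\pi_n$ is an admissible choice of $\pi^\dagger$. For that choice, $\mathcal L_n\to0$. By (22), $x_{\pi_n}\to x_{\pi^\dagger}$. Finally, $\sigma x_{\pi^\dagger}=\sigma x^*$ by uniqueness. □

To state the lower bound, consider the local alternatives

$$p^{h,n}(z,j)=p(z,j)\Big(1+\frac{h(z,j)}{\sqrt n}\Big),\qquad \sum_jp(z,j)h(z,j)=0.$$

Let $\mathbb P^{h,n}$ and $J_v^{h,n}$ be the corresponding law and target. An estimator $T_n$ is any possibly randomized function of $n$ independent transitions from each pair.

Where the target is not differentiable, locally unbiased estimation is in general impossible (Hirano & Porter, 2012). We therefore use a one-sided notion, in the spirit of Chernozhukov, Lee, and Rosen (2013). Call $T_n$ *locally half-median unbiased* if, for all $h$ and all $t>0$,

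$$\limsup_n\mathbb P^{h,n}\big(T_n\le J_v^{h,n}-t/\sqrt n\big)\le\tfrac12 .$$

Such an estimator does not systematically understate the optimal cost. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Fix any finite MDP and any probability vector $v$ on pairs.*

*(i) Run Algorithm-1 with (13), the variance rule and a fixed $\delta\in(0,1/(2N)]$. Then $\langle v,\bar Q_n\rangle$ is locally half-median unbiased, and*

$$\sqrt n\big(\langle v,\bar Q_n\rangle-J_v\big)\Rightarrow\mathcal N(0,V_*).$$

*(ii) If $V_*>0$, every locally half-median unbiased estimator satisfies*

$$\liminf_n\mathbb P\big(\sqrt n(T_n-J_v)>r\big)\ge1-\Phi\big(r/\sqrt{V_*}\big)\qquad\text{for all }r>0.$$

*In particular, any centered normal limit has variance at least $V_*$. The estimator in (i) attains the bound for every $r$.*

**Proof.** By Lemmas 4 and 5 and (19), the bounded martingale differences $v^{\mathsf T}K_kM'_{k+1}-\langle x^*,\epsilon_k\rangle$ have conditional variances tending to zero. By bounded convergence, their sum over $k<n$ is $o(\sqrt n)$ in $L^2$. Therefore

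$$\sqrt n\big(\langle v,\bar Q_n\rangle-J_v\big)=\frac1{\sqrt n}\sum_{k<n}\langle x^*,\epsilon_k\rangle+o_{\mathbb P}(1). \tag{23}$$

The summands are i.i.d., with mean zero and variance $V_*$. This gives the normal limit.

Put $m_h(z)=\mathbb E[\epsilon_0(z)h(z,\eta_0(z))]$. By continuity of $Q^*$ in $p$, every optimal policy for $p^{h,n}$ is optimal for $p$ when $n$ is large. If $\pi$ is optimal for $p$, its Q-values under $p^{h,n}$ equal

$$Q^*+n^{-1/2}(I-\alpha P\Pi)^{-1}m_h+O(1/n),$$

uniformly in $\pi$. Minimizing over these policies gives

$$\sqrt n\,(J_v^{h,n}-J_v)\to\min_{x\in\mathcal X}\langle x,m_h\rangle. \tag{24}$$

With $\mathcal I=\sum_{z,j}p(z,j)h(z,j)^2$, the log-likelihood ratio is

$$\Lambda_n=\frac1{\sqrt n}\sum_{k<n}\sum_zh(z,\eta_k(z))-\frac{\mathcal I}{2}+o_{\mathbb P}(1).$$

By Le Cam's third lemma, a statistic that is asymptotically jointly normal with $\Lambda_n$ has its limiting mean shifted, under the alternative, by their limiting covariance (van der Vaart, 1998, Example 6.7). The left side of (23) thus converges to $\mathcal N(\langle x^*,m_h\rangle,V_*)$ under $\mathbb P^{h,n}$. This mean is at least the limit in (24), which completes the proof of (i).

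For (ii), we use the testing argument of Pfanzagl (1970), in the direction supplied by (20). Fix $r'>r$ and take

$$h(z,j)=\frac{r'}{V_*}\,x^*(z)\big(g(z,j)+\alpha J^*(j)-Q^*(z)\big).$$

Then $\mathcal I=r'^2/V_*$, and the limit in (24) is $r'$. By hypothesis, the event $\mathcal A_n=\{\sqrt n(T_n-J_v)>r\}$ satisfies $\liminf\mathbb P^{h,n}(\mathcal A_n)\ge1/2$.

The event $\mathcal B_n=\{\Lambda_n>\mathcal I/2\}$ satisfies $\mathbb P^{h,n}(\mathcal B_n)\to1/2$ and $\mathbb P(\mathcal B_n)\to1-\Phi(\sqrt{\mathcal I})$. Since $(1_{\mathcal A_n}-1_{\mathcal B_n})(e^{\mathcal I/2}-e^{\Lambda_n})\ge0$, we have

$$\mathbb P(\mathcal A_n)-\mathbb P(\mathcal B_n)\ge e^{-\mathcal I/2}\big(\mathbb P^{h,n}(\mathcal A_n)-\mathbb P^{h,n}(\mathcal B_n)\big).$$

Let $n\to\infty$ and then $r'\downarrow r$. □

## 4. Examples

Both examples are treated analytically on a network with four nodes. Every action at node 1 leads to node 2 at no cost. Every action at node 2 leads to node 3 or node 4 with equal probabilities. Nodes 3 and 4 are absorbing and cost nothing.

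### 4.1. A trap for the projected perturbation

Algorithm-1 of Bhatnagar and Babu is (2)–(3) with $\chi_n=1$, $W_n=0$ and $\phi_n=\psi_n$, where $\psi_n(i)$ is drawn according to $\Gamma(y_n(i)-\delta\Delta_n(i))$. It starts from $Q_0=0$ and the uniform policy.

Take three actions, so that the Hadamard cycle consists of the four vectors $(\pm1,\pm1)$. At node 2, let $u^0$ cost $0$ and $u^2$ cost $4$. Let $u^1$ cost $1$ if the next node is 4, and $0$ otherwise. Then $Q^*(1,u)=0$ for every $u$.

**Proposition 1.** *For every $\delta\in(0,1/8]$ and all step-sizes satisfying (4), the original algorithm has $\liminf_nQ_n(1,u)\ge\alpha/4$ with positive probability.*

**Proof.** The Q-values at nodes 3 and 4 remain zero. Write $y_n=y_n(2)$, $q_n^l=Q_n(2,u^l)$ and $e=(1,0)$. Then $q_n^0=0$, while $q_n^1\in[0,1]$ tends to $1/2$ almost surely and $q_n^2$ increases deterministically to $4$.

*The vertex $e$ can be reached.* Up to a given time $n_1$, require that $\eta_n(2,u^1)=3$, so that $q_n^1=0$. Require also that $\psi_n(2)=u^2$ when $\Delta_n(2)=(1,-1)$, and that $\psi_n(2)=u^1$ otherwise.

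The policy then moves only when $\Delta_n(2)=(1,-1)$. At those times its first coordinate increases by $a(n)q_n^2/\delta$, truncated at $1$. Each requirement has positive conditional probability: $u^1$ has probability at least $1/3-\sqrt2\delta$, and $u^2$ has probability at least $\delta$ when it is required. By (4), $\sum a(n)$ diverges on each residue class modulo 4. Thus $\mathbb P(y_{n_1}=e)>0$ for all large $n_1$.

*The vertex $e$ attracts.* The mean direction over a cycle is

$$\bar H(y,q)=\frac1{4\delta}\sum_{\Delta}\Delta\,\big\langle\Gamma(y-\delta\Delta),(q^1,q^2)\big\rangle .$$

At $y=e$, the projected point is $(1-\delta,0)$ for $\Delta=(1,1)$, is $(1-\delta,\delta)$ for $\Delta=(1,-1)$, and is $e$ in the other two cases. Hence

$$\bar H(e,q)=\tfrac14\big(q^2-2q^1,\ -q^2\big).$$

For $q^1\in[0,1]$ and $q^2\in[3,4]$, this gives $\langle\bar H(e,q),y-e\rangle\le-|y-e|/4$ on $PS$. By uniform continuity, there is $r\in(0,1/4)$ such that

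$$\langle\bar H(y,q),y-e\rangle\le-|y-e|/8\qquad\text{when }|y-e|\le r.$$

During one cycle, $y$ and $q$ change by $O(a(n))$ and the step-size changes by $o(a(n))$. For $U_n=|y_n-e|^2$, we therefore have

$$\mathbb E[U_{n+4}\mid\mathcal F_n]\le U_n+8a(n)\langle\bar H(y_n,q_n),y_n-e\rangle+o(a(n))|y_n-e|+Ca(n)^2,$$

with deterministic error bounds. For large $n$ and $U_n\le r^2$, the right side is at most $U_n+Ca(n)^2$.

Given $y_{n_1}=e$, the maximal inequality for nonnegative supermartingales bounds the probability that some $U_{n_1+4k}$ exceeds $r^2$ by $Cr^{-2}\sum_{n\ge n_1}a(n)^2$. This is less than one for large $n_1$.

With positive probability, then, $|y_n-e|\le1/4$ eventually. On this event, $\psi_n(2)=u^1$ eventually has conditional probability at least $3/4-\sqrt2\delta>1/2$. Now $Q_n(1,u)$ is the $b(n)$-weighted recursive average of $\alpha Q_n(2,\psi_n(2))$. The conditional means of these targets are eventually at least $\alpha q_n^1/2$, which tends to $\alpha/4$. The associated martingale converges, and the claim follows. □

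Thus the original algorithm has no almost sure error bound that vanishes with $\delta$. The probability in Proposition 1 may depend on $\delta$, so the proposition does not settle convergence in probability as $\delta\to0$.

### 4.2. Tied routes with unequal noise

Now take two actions whose costs at node 2 have equal means and positive variances $\sigma_0^2$ and $\sigma_1^2$. Let $v$ be concentrated on a pair at node 1. Every policy is optimal, and

$$V(\pi)=\alpha^2\big(\pi(2,u^0)^2\sigma_0^2+\pi(2,u^1)^2\sigma_1^2\big).$$

Table 1 compares the asymptotic variances.

**Table 1.** Asymptotic variance of the estimated cost from node 1.

| Method | Variance divided by $\alpha^2$ |
|---|---|
| Evaluation of the least noisy deterministic optimal policy, known in advance | $\min(\sigma_0^2,\sigma_1^2)$ |
| Algorithm-1, uniform rule | $(\sigma_0^2+\sigma_1^2)/4$ |
| Algorithm-1, variance rule | $\sigma_0^2\sigma_1^2/(\sigma_0^2+\sigma_1^2)$ |

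The last entry is strictly smaller than the first. Its ratio to the second tends to zero as $\sigma_0/\sigma_1\to0$.

## 5. Conclusions

With two changes in the sampling of actions, the policy search of Bhatnagar and Babu converges to $Q^*$ for a fixed perturbation size. It also has a statistical benefit. Under the step-sizes (13), the policy is nearly constant over the memory of the Q-values, so ties create no bias at the root-$n$ scale. The freedom to choose among optimal policies can then be used to reduce variance. For synchronous sampling, the variance rule reaches the lower bound of Theorem 3.

That theorem treats one weighted average at a time. Extending it to a single trajectory, where the policy also determines the sampling frequencies, remains open. So do finite-time bounds and extensions to function approximation.
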